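\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\xtar}{x_{\mathrm{target}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The Price of Bounded Variation]{The Price of Bounded Variation in Optimal Graphon Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

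\begin{abstract}
Miller and Su obtain optimal interaction kernels for nonlinear graphon dynamics by requiring the variation of the kernel in the receiver label to be at most $R$. We determine how much this restriction can raise the optimal cost. For bounded Lipschitz interactions, bounded nondecreasing initial profiles, and a control penalty of weight $\beta\in[0,1]$, the worst-case loss is of order $1/(R+\beta R^{3/2})$ for $R\ge1$. The data in the lower bound depend on $R$ and $\beta$. When $\beta>0$, the loss vanishes on this whole class if the variation bound is replaced by a large enough bound on one third of a derivative, and no larger fraction has this property. We also give fixed data whose loss is positive at every $R$. They include twisted Kuramoto states with $\beta=0$, a short horizon and a distant target, where the loss decays like $R^{-4}$.
\end{abstract}

\maketitle
\tableofcontents

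\section{Introduction}

Consider a continuum of agents with labels $\xi\in I=[0,1]$ and scalar states $x(t,\xi)$, evolving on a time interval $[0,T]$ by
\begin{equation}\label{eq:dyn}
\partial_t x(t,\xi)=\int_I w(t,\xi,\zeta)\,\phi\bigl(x(t,\zeta)-x(t,\xi)\bigr)\,d\zeta,
\qquad x(0,\cdot)=x_0 .
\end{equation}
The row $w(t,\xi,\cdot)$ records how the receiver $\xi$ divides its attention among the senders $\zeta$. It is a probability density bounded by a cap $\Lambda\ge2$. The function $\phi$ converts a difference of states into a velocity.

\subsection{Graph limits and receiver variation}

For a prescribed kernel, \eqref{eq:dyn} is the limit of dynamics on large dense networks \cite{Medvedev}. Miller and Su \cite{MS} let a planner choose the kernel, as a platform chooses the feeds of its users. To obtain compactness, they require the curve of rows $\xi\mapsto w(t,\xi,\cdot)\in L^2(I)$ to have variation at most $R$ at almost every time. Under this restriction they prove that optimal controls exist and that finite networks recover the optimal value \cite[Theorem~4.14]{MS}.

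The restriction changes the optimization problem, because it limits how differently the planner may treat neighboring receivers. Its effect on the value tends to zero as $R\to\infty$ \cite[Remark~4.16]{MS}. That argument gives no rate, and it does not decide whether some finite $R$ is already enough.

\subsection{The control problem}

We use the cost of \cite{MS},
\begin{equation}\label{eq:cost}
J[x,w]=\int_0^T\Bigl(\Var(x(t))+\beta\|w(t)\|_{L^2(I^2)}^2\Bigr)dt+\gamma\,|\overline x(T)-\xtar|^2 ,
\end{equation}
where $\overline x$ and $\Var(x)$ are the mean and variance over labels. The \emph{price} $G(R)$ is the optimal cost under the variation bound $R$ minus the infimum of the cost without it.

Variation depends on the order of the labels, so a uniform estimate of $G$ needs an assumption on that order (see Remark~\ref{rmk:order}). We assume that agents are labeled by initial state, so that $x_0$ is nondecreasing.

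\subsection{Related work and contribution}

Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} bound from above the loss caused by penalizing the variation \emph{in time} of a finite-dimensional control. In deterministic mean-field control, Bonnet and Rossi prove that optimal feedbacks are Lipschitz under smoothness and coercivity assumptions \cite{BR1}, and show that this can fail for a weak control penalty \cite{BR2}. Djete \cite{Djete} treats controlled interactions in stochastic systems by relaxation. To our knowledge, no rate and no positive lower bound for $G$ have been published. The following statement summarizes Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed}.

\begin{mainresult}
Fix $\Lambda\ge2$ and a sufficiently large $L$. Consider all data for which $x_0$ is nondecreasing and $\|\phi\|_\infty$, $\Lip\phi$, $\|x_0\|_\infty$, $T$, $\gamma$ and $|\xtar|$ are at most $L$. Let $\beta\in[0,1]$.
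\begin{enumerate}[(i)]
\item For $R\ge1$, with constants depending only on $\Lambda$ and $L$,
\[
\sup_{\mathrm{data}}G(R)\asymp\frac1{R+\beta R^{3/2}} .
\]
\item Let $\beta>0$ and $0<\theta\le1$, and replace the variation bound by
\[
\int_0^{1-h}\|w(t,\xi+h,\cdot)-w(t,\xi,\cdot)\|_{L^2(I)}\,d\xi\le Rh^\theta,\qquad 0<h<1 .
\]
Some finite $R$ makes the price vanish for all these data if and only if $\theta\le1/3$.
\item Let $\beta>0$. If $\phi'$ is Lipschitz, then $G(R)=0$ for large $R$. There are fixed data, with $\phi$ only Lipschitz, for which $G(R)>0$ for every $R$.
\end{enumerate}
\end{mainresult}

The exponents have a short explanation. Optimal trajectories can be chosen not to cross. If the rows of two nearby agents differ by $\eta$ and the agents are approaching each other, then they approach at speed at least of order $\beta\eta^2$ for a time of order $\beta\eta$. Their distance must therefore be at least of order $\beta^2\eta^3$. The lower bound is a population in which this is sharp for a positive fraction of all agents at once.

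Deriving regularity from non-crossing is a classical idea, familiar from Oleinik's one-sided estimate \cite{Oleinik} and Mather's graph theorem \cite{Mather}. Those results use convexity and smoothness properties that the Hamiltonian here lacks. Our lower bounds use an exact formula for cost increments of the kind introduced by Rozonoer \cite{Rozonoer}.

Section~\ref{sec:setting} fixes notation and proves two comparison lemmas. Section~\ref{sec:finite} estimates optimal controls of finite networks. Section~\ref{sec:infinite} passes to the continuum, builds the extremal examples and proves the main theorem. The appendix contains two examples with fixed data, including the Kuramoto model.

\section{Setting and Notations}\label{sec:setting}

\subsection{Controls and Their Variation}

Throughout, $\Lambda\ge2$ and $\beta\in[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, and set
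\[
\Kcal=\Bigl\{v\in L^2(I):0\le v\le\Lambda,\ \int_Iv=1\Bigr\}.
\]
Elements of $\Kcal$ have norm at most $\sqrt\Lambda$. A measurable $w$ is \emph{admissible} if $w(t,\xi,\cdot)\in\Kcal$ for a.e.\ $(t,\xi)$. For bounded Lipschitz $\phi$, equation \eqref{eq:dyn} then has a unique solution $x$ in the integral sense \cite[Theorem~4.1]{MS}, and $|\partial_tx|\le\|\phi\|_\infty$. We put $\Jcal(w)=J[x,w]$, and let $A$ be the infimum of $\Jcal$ over all admissible controls.

\begin{definition}
For a kernel $v$ on $I^2$ and $0<\theta\le1$, set
\[
\omega(v;h)=\int_0^{1-h}\|v(\xi+h,\cdot)-v(\xi,\cdot)\|\,d\xi,
\qquad
\V^\theta(v)=\sup_{0<h<1}h^{-\theta}\omega(v;h).
\]
The \emph{price} of the bound $R$ is
\[
G_\theta(R)=\inf\bigl\{\Jcal(w):w\text{ admissible},\ \V^\theta(w(t))\le R\text{ for a.e. }t\bigr\}-A .
\]
\end{definition}

By \cite[Lemma~2.6]{MS}, $\V^1$ is the receiver variation, so $G=G_1$. By the same lemma, a kernel that is constant on the cells of an $N\times N$ grid, with rows $v_1,\dots,v_N$, has $\V^1(v)=\sum_i\|v_{i+1}-v_i\|$. The compactness estimate \cite[Lemma~4.8]{MS} uses the variation only through $\omega$, which makes $\V^\theta$ a natural weaker substitute.

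Let $\Dcal(L)$ be the class of data $(\phi,x_0,T,\gamma,\xtar)$ in the Main Result. Unless stated otherwise, positive constants $c,C$ depend only on $\Lambda$ and $L$, and not on $\beta$. The modulus that governs the problem is
\[
a(h)=\min\bigl\{1,(h/\beta^2)^{1/3}\bigr\},\qquad\text{with }a\equiv1\text{ if }\beta=0 .
\]

\subsection{Comparison of Costs}

The first lemma lets us estimate a cost from an approximate trajectory.

\begin{lemma}\label{lem:stab}
Take data in $\Dcal(L)$ and an admissible $w$. Suppose that $|y|\le L+L^2$ and that $y$ satisfies the differential equation in \eqref{eq:dyn} with an additional source term $e$. Then
\[
|\Jcal(w)-J[y,w]|\le C\bigl(\|y(0)-x_0\|_{L^1(I)}+\|e\|_{L^1([0,T]\times I)}\bigr).
\]
\end{lemma}

\begin{proof}
The right side of \eqref{eq:dyn} is $(1+\Lambda)L$-Lipschitz on $L^1(I)$. Gr\"onwall's inequality therefore bounds $\sup_t\|x(t)-y(t)\|_{L^1}$ by the stated quantity. The variance and the terminal cost are $L^1$-Lipschitz on bounded subsets of $L^\infty$.
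\end{proof}

Next, let $w,\tilde w$ be admissible, with states $x,\tilde x$. The difference $z=x-\tilde x$ solves a linear equation
\begin{equation}\label{eq:lin}
\partial_tz(t,\xi)=\alpha_0(t,\xi)z(t,\xi)+\int_I\alpha_1(t,\xi,\zeta)z(t,\zeta)\,d\zeta+f(t,\xi),\qquad z(0)=0 .
\end{equation}
Indeed, let $\Delta\phi$ be the difference quotient of $\phi$ between $x(\zeta)-x(\xi)$ and $\tilde x(\zeta)-\tilde x(\xi)$, taken to be zero if these points coincide. Then \eqref{eq:lin} holds with
\begin{equation}\label{eq:standard}
\alpha_1=w\,\Delta\phi,\qquad\alpha_0=-\int_I\alpha_1\,d\zeta,\qquad
f=\int_I(w-\tilde w)\,\phi\bigl(\tilde x(\zeta)-\tilde x(\xi)\bigr)\,d\zeta .
\end{equation}
The second lemma turns any representation \eqref{eq:lin} into an exact expression for the difference of the costs.

\begin{lemma}\label{lem:incr}
Let $\gamma=1$, $T\le1$, $|x|,|\tilde x|\le X$ and $P:=2\xtar\ge32X$. Suppose that \eqref{eq:lin} holds with $T(\|\alpha_0\|_\infty+\|\alpha_1\|_\infty)\le1/5$. Then there is a function $p(t,\xi)\in[P/2,3P/2]$ such that
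\begin{equation}\label{eq:incr}
\Jcal(w)-\Jcal(\tilde w)=\int_0^T\!\!\int_I\Bigl(-pf+\beta\|w(t,\xi,\cdot)\|^2-\beta\|\tilde w(t,\xi,\cdot)\|^2\Bigr)d\xi\,dt .
\end{equation}
If $\alpha_1=0$, then also $\bigl|p(t,\xi)-P\exp\int_t^T\alpha_0(s,\xi)\,ds\bigr|\le8X$.
\end{lemma}

\begin{proof}
Write \eqref{eq:lin} as $\dot z=\mathcal Mz+f$, and put $g=x+\tilde x$. Let $p$ solve
\[
\dot p=-\mathcal M^*p+g-\overline g,\qquad p(T)=P-\overline g(T).
\]
The variances differ by $\langle g-\overline g,z\rangle$, and the terminal costs differ by $-\langle p(T),z(T)\rangle$. Integrating $\frac d{dt}\langle p,z\rangle=\langle g-\overline g,z\rangle+\langle p,f\rangle$ gives \eqref{eq:incr}.

Let $\hat p$ solve the homogeneous adjoint equation with $\hat p(T)=P$. The norm of $\mathcal M^*$ on $L^\infty$ is at most $1/(5T)$. Hence $|\hat p-P|\le(e^{1/5}-1)P\le P/4$ and $|p-\hat p|\le e^{1/5}(2X+4X)\le8X\le P/4$. When $\alpha_1=0$, we have $\hat p=P\exp\int_t^T\alpha_0$.
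\end{proof}

\section{Regularity of Optimal Controls: The Finite Agent Problem}\label{sec:finite}

In this section the data lie in $\Dcal(L)$, the function $\phi$ is smooth, and $x_0$ is constant on each of $N$ equal cells. We minimize over admissible kernels that are constant on the cells of the $N\times N$ grid, with no variation bound. Write $x_i$ for the states, $w_{ij}$ for the entries of the kernel, and $w_i\in\Kcal$ for its rows. Constants do not depend on $N$. We begin by removing crossings.

\begin{lemma}\label{lem:sort}
There is an optimal pair with $x_1(t)\le\dots\le x_N(t)$ for every $t$.
\end{lemma}

\begin{proof}
For every $R$, the $N$-agent problem with variation bound $R$ has a minimizer \cite[Theorem~3.1]{MS}. The bound is void for $R=2N\sqrt\Lambda$, so an optimal pair $(x,w)$ exists.

Let $y_i(t)$ be the $i$th smallest of the states. These functions are Lipschitz, and $y(0)=x(0)$. The closed sets $E_\pi=\{t:y_i(t)=x_{\pi(i)}(t)\text{ for all }i\}$, indexed by permutations $\pi$, cover $[0,T]$, and $\dot y_i=\dot x_{\pi(i)}$ a.e.\ on $E_\pi$. Let $\pi_t$ be the first permutation, in a fixed order, with $t\in E_{\pi_t}$. Then $y$ is the state of the measurable control $w_{\pi_t(i)\pi_t(j)}(t)$, and the cost is unchanged.
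\end{proof}

Fix such a pair, and suppose for now that $\beta>0$. The endpoint is free, so the Pontryagin maximum principle holds in normal form \cite[Chapter~22]{Clarke}. It gives costates $p_i$, which we scale by $N$, such that
\begin{equation}\label{eq:adj}
\begin{gathered}
\dot p_i=\frac1N\sum_{k=1}^N\bigl[p_iw_{ik}\phi'(x_k-x_i)-p_kw_{ki}\phi'(x_i-x_k)\bigr]+2(x_i-\overline x),\\
p_i(T)=2\gamma\bigl(\xtar-\overline x(T)\bigr).
\end{gathered}
\end{equation}
Moreover, for a.e.\ $t$, the row $w_i$ maximizes $p_i\langle\Phi(t,x_i),v\rangle-\beta\|v\|^2$ among the step functions $v\in\Kcal$ of the grid, where $\Phi(t,y)=\phi(x(t,\cdot)-y)$. By Gr\"onwall's inequality, $|p_i|\le C_1$ and $|\dot p_i|\le C$. Note that all the costates agree at time $T$.

The $L^2$ projection onto $\Kcal$ is $\Pi f=\min\{\Lambda,(f+\lambda)_+\}$, with the constant $\lambda$ chosen to give unit mass. In particular it preserves step functions. Define
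\[
W(t,y,q)=\Pi\Bigl(\frac q{2\beta}\Phi(t,y)\Bigr),\qquad U(t,y,q)=\langle\Phi(t,y),W(t,y,q)\rangle .
\]
After changing $w$ on a null set of times, we have $w_i=W(t,x_i,p_i)$ and $\dot x_i=U(t,x_i,p_i)$ for all $t$.

A projection onto a convex set satisfies $\|\Pi f-\Pi f'\|^2\le\langle f-f',\Pi f-\Pi f'\rangle$. It follows that on $\{|q|\le C_1\}$ the maps $W$ and $U$ are $(C/\beta)$-Lipschitz in $(t,y,q)$, and that
\begin{equation}\label{eq:mono}
U(t,y,q')-U(t,y,q)\ge\frac\beta{C_1}\,\|W(t,y,q')-W(t,y,q)\|^2\qquad\text{for }q\le q' .
\end{equation}
The next lemma shows that approaching agents with different rows cannot be close.

\begin{lemma}\label{lem:gap}
Let $\beta>0$, $i<j$, $0<\eta\le1$ and $M\ge1$. Suppose that at time $t_0$ there are numbers $p_j\le q_0<\dots<q_M\le p_i$ with
\[
\|W(t_0,x_i,q_r)-W(t_0,x_i,q_{r-1})\|\ge\eta,\qquad r=1,\dots,M .
\]
Then $x_j(t_0)-x_i(t_0)\ge cM\beta^2\eta^3$.
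\end{lemma}

\begin{proof}
Write $q_r$ as a convex combination of $p_j(t_0)$ and $p_i(t_0)$, and let $q_r(t)$ be the same combination of $p_j(t)$ and $p_i(t)$. The functions
\[
d_r(t)=\|W(t,x_i(t),q_r(t))-W(t,x_i(t),q_{r-1}(t))\|
\]
are $(C_2/\beta)$-Lipschitz. With $\tau=\beta\eta/(2C_2)$, they are therefore at least $\eta/2$ on $[t_0,t_0+\tau]\cap[0,T]$. They vanish whenever $p_i=p_j$, and in particular at $T$. Thus $t_0+\tau<T$, and $p_i>p_j$ throughout $[t_0,t_0+\tau]$.

On this interval, summing \eqref{eq:mono} over $r$ shows that $g=x_j-x_i\ge0$ satisfies
\[
\dot g\le\frac C\beta g-\bigl[U(t,x_i,p_i)-U(t,x_i,p_j)\bigr]\le\frac C\beta g-cM\beta\eta^2 .
\]
Since $\tau/\beta$ is bounded, integration gives
\[
0\le e^{-C\tau/\beta}g(t_0+\tau)\le g(t_0)-cM\beta\eta^2\tau .\qedhere
\]
\end{proof}

This estimate is one-sided, since it says nothing about agents that are separating. A counting argument turns it into a bound on translations.

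\begin{lemma}\label{lem:mod}
For $\beta\in[0,1]$ and a.e.\ $t$, we have $\omega(w(t);h)\le Ca(h)$ for all $h\in(0,1)$.
\end{lemma}

\begin{proof}
Since $\omega\le2\sqrt\Lambda$, we may assume $h<\beta^2$. Put $\eta=a(h)<1$, so that $\beta^2\eta^3=h$. Fix $t$. We claim that every chain $i_0\le\dots\le i_n$ with $n\le1/h$ satisfies
\begin{equation}\label{eq:chain}
\sum_{l=1}^n\|w_{i_l}-w_{i_{l-1}}\|\le C\eta/h .
\end{equation}
The lemma follows by applying this to the cells that contain $s,s+h,s+2h,\dots$ and integrating over $s\in(0,h)$.

Cover the range of the states by at most $C/(\beta\eta)$ disjoint intervals, called blocks, so short that $\|W(t,y,q)-W(t,y',q)\|\le\eta/4$ whenever $y,y'$ lie in one block and $|q|\le C_1$. The states are ordered, so the steps of the chain that change block contribute at most $C/(\beta\eta)\le C/(\beta\eta)^2=C\eta/h$.

Now fix a block and a point $y$ in it, and let $\Gamma(q)=W(t,y,q)$. Set $q_0=-C_1$. As long as possible, let $q_{r+1}$ be the first $q\in(q_r,C_1]$ with $\|\Gamma(q)-\Gamma(q_r)\|=\eta$. This produces at most $C/(\beta\eta)$ points. For each member $i_l$ of the chain in this block, let $r_l$ be the largest $r$ with $q_r\le p_{i_l}$. Then $\|w_{i_l}-\Gamma(q_{r_l})\|\le5\eta/4$, so a step inside the block satisfies
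\begin{equation}\label{eq:step}
\|w_{i_l}-w_{i_{l-1}}\|\le\eta\,(|r_l-r_{l-1}|+3).
\end{equation}
If $r_{l-1}-r_l\ge2$, the points $q_{r_l+1},\dots,q_{r_{l-1}}$ lie between $p_{i_l}$ and $p_{i_{l-1}}$. Lemma~\ref{lem:gap} applies to them with $\eta/2$ in place of $\eta$ and $M=r_{l-1}-r_l-1$. In all cases, therefore,
\[
(r_{l-1}-r_l)_+\le1+C\,(x_{i_l}-x_{i_{l-1}})/h .
\]
The total variation of a finite sequence is at most its range plus twice the sum of its decreases. Applying this in each block and summing, we find that the steps inside blocks satisfy
\[
\sum|r_l-r_{l-1}|\le\frac C{(\beta\eta)^2}+2n+\frac Ch(x_N-x_1)\le\frac Ch .
\]
Together with \eqref{eq:step}, this proves \eqref{eq:chain}.
\end{proof}

If the estimate is allowed to depend on $\phi''$, then the full variation can be bounded.

\begin{lemma}\label{lem:smooth}
If $\beta>0$ and $K=\Lip\phi'<\infty$, then $\V^1(w(t))\le C_\beta(1+K)$ for all $t$, where $C_\beta$ depends only on $\Lambda$, $L$ and $\beta$.
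\end{lemma}

\begin{proof}
Put $g=x_{i+1}-x_i$ and $d=p_i-p_{i+1}$. The Lipschitz bound on $W$ gives $\|w_{i+1}-w_i\|\le C_\beta(|d|+g)$. The formula for $\Pi$ gives $|w_{k,i+1}-w_{ki}|\le C_\beta g$ for every $k$. Hence \eqref{eq:adj} yields
\[
|\dot d|\le C_\beta\bigl(|d|+(1+K)g\bigr).
\]
Suppose that $d(t)>0$, and let $t_1\le T$ be the next zero of $d$. By \eqref{eq:mono}, we have $\dot g\le Cg/\beta$ on $[t,t_1]$, so $g\le C_\beta g(t)$ there. Gr\"onwall's inequality, run backward from $t_1$, gives $d(t)\le C_\beta(1+K)g(t)$. Consequently
\[
\sum_i|p_{i+1}-p_i|\le2C_1+2\sum_i(p_i-p_{i+1})_+\le C_\beta(1+K).
\]
Summing the bound on $\|w_{i+1}-w_i\|$ over $i$ completes the proof.
\end{proof}

\section{The Price for Infinite Agents}\label{sec:infinite}

\subsection{Nearly Optimal Controls}

We first transfer the finite estimates to the continuum. Averaging over receivers then lowers the variation at a controlled cost.

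\begin{lemma}\label{lem:upper}
Take data in $\Dcal(L)$.
\begin{enumerate}[(i)]
\item There are admissible controls $w^N$ with $\Jcal(w^N)\to A$ and $\omega(w^N(t);h)\le Ca(h)$. If $\beta>0$ and $\phi'$ is Lipschitz, then also $\V^1(w^N(t))\le C_\beta(1+\Lip\phi')$.
\item For $\theta\in[1/3,1]$ and every integer $n\ge1$, we have $G_\theta\bigl(Cn^\theta a(1/n)\bigr)\le C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For dyadic $N$, let $P_N$ denote averaging over the cells of the grid, and let $\phi_N$ be a mollification of $\phi$ at scale $1/N$. Let $(x^N,w^N)$ be the pair of Section~\ref{sec:finite} for the data $\phi_N$ and $P_Nx_0$. Lemmas~\ref{lem:mod} and \ref{lem:smooth} give the stated regularity.

For any admissible $w$, the kernel $P_Nw$ competes in the finite problem and converges to $w$ in $L^2([0,T]\times I^2)$. Its state in that problem solves the equation for $(w,\phi)$ up to an error that tends to zero in $L^1$. By Lemma~\ref{lem:stab}, its cost tends to $\Jcal(w)$. Thus $\limsup_NJ[x^N,w^N]\le A$. The same lemma gives $\Jcal(w^N)=J[x^N,w^N]+o(1)$, so both quantities tend to $A$.

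(ii) Let $Q$ denote averaging in $\xi$ over $n$ equal cells, and put $y=Qx^N$. Since $x^N(t)$ is bounded and monotone, $\|y(t)-x^N(t)\|_{L^1}\le C/n$. In the equation for $x^N$, replace $\phi_N(x^N(\zeta)-x^N(\xi))$ by $\phi(y(\zeta)-y(\xi))$. This creates an error of $L^1$ norm at most $C/n+o(1)$. Now apply $Q$. As $y$ is constant on cells, it solves the equation with kernel $Qw^N$ up to an error of the same size. Averaging does not increase the $L^2$ norm of a kernel, so Lemma~\ref{lem:stab} gives
\[
\Jcal(Qw^N)\le J[x^N,w^N]+C/n+o(1)=A+C/n+o(1).
\]

It remains to estimate the seminorm. For $v=w^N(t)$, Minkowski's inequality gives $\omega(Qv;k/n)\le\omega(v;k/n)$ for $0\le k\le n$. The function $h\mapsto\omega(Qv;h)$ is affine between consecutive multiples of $1/n$. Since $h^\theta$ is concave and $h^{-\theta}a(h)$ is nonincreasing,
\[
\V^\theta(Qv)\le\max_{1\le k\le n}(k/n)^{-\theta}\,Ca(k/n)=Cn^\theta a(1/n).
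\]
Letting $N\to\infty$ proves (ii).
\end{proof}

\subsection{A Population of Four Groups}\label{sec:groups}

Our examples consist of followers $F$, a hub $H$ and two beacons $B_0,B_1$. A distant target makes it profitable to move every agent to the right. Followers gain most by listening to the hub, but the cap leaves a small amount $b$ of their attention unused. The only choice that matters will be how to divide this amount between the beacons.

Fix the constants
\[
\kappa=\frac1{50\Lambda},\qquad X=86,\qquad P=2^{18}X\kappa^{-2},\qquad T=\gamma=1,\qquad\xtar=P/2 .
\]
The construction has parameters $b\in(0,1/4]$ and $\nu_0,\nu_1\in[0,1]$, together with three $2$-Lipschitz functions $\psi,\psi_0,\psi_1$ whose values at $0$ lie in $[-1,1]$.

Divide $I$ into consecutive intervals $F,H,B_0,B_1$ with
\[
|H|=\frac{1-b}\Lambda,\qquad|F|=|B_0|=|B_1|=:m\in\Bigl[\frac16,\frac13\Bigr].
\]
Give these groups the base points $\ell_F=0$, $\ell_H=12$, $\ell_{B_0}=36$ and $\ell_{B_1}=84$. On $F$, the initial state is a nondecreasing function $y_0:F\to[-1,0]$, to be chosen. Every other group starts at its base point.

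The differences between distinct base points are distinct multiples of $12$. For a receiver group $E$, a sender group $E'$ and $|s|\le5$, we may therefore define
\[
\phi(\ell_{E'}-\ell_E+s)=
\begin{cases}
-2,&E=E',\\
0,&E=H\ne E',\\
-\nu_l,&E=B_l\ne E',\\
\bigl(b+\kappa\psi(-s)\bigr)/(1-b),&E=F,\ E'=H,\\
-1+\kappa\psi_l(-s),&E=F,\ E'=B_l .
\end{cases}
\]
Extend $\phi$ affinely between these windows and by constants outside them. Then $\|\phi\|_\infty\le2$ and $\Lip\phi\le2$, so the data lie in $\Dcal(P)$. No agent moves by more than $2$. Hence $|x|\le X$ under every control, and every difference of states stays in its own window. Inside a window, $\phi$ is $3\kappa$-Lipschitz.

For measurable $u:[0,1]\times F\to[0,b]$, define an admissible control $w[u]$ as follows. An agent outside $F$ listens uniformly to the complement of its own group. A follower has density $\Lambda$ on $H$, $(b-u)/m$ on $B_0$, $u/m$ on $B_1$, and $0$ on $F$. Under $w[u]$ the hub is at rest, $B_l$ has velocity $-\nu_l$, and the state $y$ of a follower obeys
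\begin{equation}\label{eq:red}
\dot y=\kappa\bigl[\psi(y)+(b-u)\,\psi_0(y+\nu_0t)+u\,\psi_1(y+\nu_1t)\bigr].
\end{equation}
Write $\Ical(u)=\Jcal(w[u])$. The next lemma reduces the problem to these controls.

\begin{lemma}\label{lem:reduce}
Let $w$ be admissible, and set $u(t,\xi)=\min\{b,\int_{B_1}w(t,\xi,\zeta)\,d\zeta\}$ for $\xi\in F$. Then $\Jcal(w)\ge\Ical(u)$, and
\begin{equation}\label{eq:inherit}
|u(t,\xi)-u(t,\xi')|\le\|w(t,\xi,\cdot)-w(t,\xi',\cdot)\| .
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:inherit} follows from Cauchy--Schwarz. Since $3\kappa(1+\Lambda)\le1/5$, Lemma~\ref{lem:incr} applies with $\tilde w=w[u]$ and the representation \eqref{eq:standard}. We show that the integrand of \eqref{eq:incr} is nonnegative.

Fix $(t,\xi)$, and let $v,\tilde v$ be the rows of $w,\tilde w$. Both $\tilde v$ and $\Phi=\phi(\tilde x(t,\cdot)-\tilde x(t,\xi))$ are constant on each group. Moreover,
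\[
-f=\langle\tilde v-v,\Phi+1\rangle,\qquad\|v\|^2-\|\tilde v\|^2\ge2\langle\tilde v,v-\tilde v\rangle .
\]
If $\xi\notin F$ and $v$ puts mass $e$ on the group of $\xi$, then $-f\ge e$ and $\|v\|^2-\|\tilde v\|^2\ge-2\Lambda e$.

If $\xi\in F$, put $e_1=1-b-\int_Hv\ge0$ and $e_2=\int_Fv$. The masses of $v$ and $\tilde v$ differ by at most $e_1$ on $B_1$, and by at most $e_1+e_2$ on $B_0$. The functions $\kappa\psi$ and $\kappa\psi_l$ are bounded by $0.11$ on $[-5,5]$. Thus $\Phi+1$ is at least $0.89$ on $H$, has modulus at most $0.11$ on the beacons, and equals $-1$ on $F$. Therefore
\[
-f\ge0.89e_1+e_2-0.11(2e_1+e_2)\ge\tfrac12(e_1+e_2),\qquad
\|v\|^2-\|\tilde v\|^2\ge-6\Lambda(e_1+e_2).
\]
In both cases the integrand is nonnegative, because $p\ge P/2\ge12\Lambda$ and $\beta\le1$.
\end{proof}

We also need to compare two reduced controls $u,\tilde u$, with follower states $y,\tilde y$. The two trajectories agree outside $F$. On $F$, equation \eqref{eq:lin} holds with $\alpha_1=0$ and $f=\sigma(u-\tilde u)$, where
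\[
\sigma=\kappa\bigl[\psi_1(\tilde y+\nu_1t)-\psi_0(\tilde y+\nu_0t)\bigr].
\]
Here $\alpha_0\in[-3\kappa,3\kappa]$ is the difference quotient, between $y$ and $\tilde y$, of the right side of \eqref{eq:red} with control $u$. Where $y=\tilde y$ it may be given any value in that interval. The squared norm of a follower's row is a constant plus $\frac2m(u-\frac b2)^2$. Lemma~\ref{lem:incr} gives
\begin{equation}\label{eq:redincr}
\Ical(u)-\Ical(\tilde u)=\int_0^1\!\!\int_F(u-\tilde u)\Bigl[\frac{2\beta}m(u+\tilde u-b)-p\sigma\Bigr]d\xi\,dt,
\end{equation}
where
\begin{equation}\label{eq:p}
\frac12\le\frac pP\le\frac32,\qquad\Bigl|\frac pP-\exp\int_t^1\alpha_0\,ds\Bigr|\le\frac{8X}P=2^{-15}\kappa^2 .
\end{equation}

We now choose the parameters so that neighboring followers should divide their attention differently.

\begin{lemma}\label{lem:lower}
There are $c_0\in(0,1)$ and $c>0$, depending only on $\Lambda$, with the following property. For every $\beta\in[0,1]$ and every $\delta=1/n$ with $n$ even, there are data in $\Dcal(P)$ such that
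\[
G_\theta\bigl(c_0\delta^{-\theta}a(\delta)\bigr)\ge c\,\delta\qquad\text{for all }\theta\in(0,1].
\]
\end{lemma}

\begin{proof}
Write $a=a(\delta)$, and take $b=a/4$ and $c_0=\kappa/768$. Divide $F$ into $n$ cells of length $h=m\delta$. On the $j$th cell, set $y_0=(j-n)\delta$ and $\epsilon=(-1)^j$.

Let $w$ satisfy the stated bound, so that $\omega(w(t);h)\le c_0a\le m\kappa b/32$. Let $u$ be given by Lemma~\ref{lem:reduce}. Since $\Jcal(w)\ge\Ical(u)$ and $\Ical\ge A$, it suffices to find $\tilde u$ with $\Ical(u)-\Ical(\tilde u)\ge c\delta$.

Suppose that at time $t$ a function $\tilde u$ is constant on cells and differs by at least $\kappa b/8$ between adjacent cells. Pairing each odd cell with the next one and using \eqref{eq:inherit}, we obtain
\begin{equation}\label{eq:pair}
\int_F|u-\tilde u|\,d\xi\ge\frac m2\cdot\frac{\kappa b}8-\omega(w(t);h)\ge\frac{m\kappa b}{32}.
\end{equation}

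\medskip\noindent\textbf{The case $\beta\le\delta$.}
Here $b=1/4$. Take $\nu_0=\nu_1=0$ and $\psi=\psi_0=0$. Let $\psi_1(y)=(-1)^j\delta/4$ for $|y-j\delta|\le\delta/4$, $j\in\mathbb Z$, with affine interpolation. By \eqref{eq:red}, a follower moves by less than $\delta/4$, so $\sigma=\kappa\epsilon\delta/4$.

Let $\tilde u=b$ where $\epsilon=1$, and $\tilde u=0$ elsewhere. The integrand of \eqref{eq:redincr} is at least
\[
(P\kappa\delta/8-3\beta)\,|u-\tilde u|\ge\delta\,|u-\tilde u| ,
\]
and \eqref{eq:pair} finishes this case.

\medskip\noindent\textbf{The case $\delta<\beta$.}
Let $\chi_\delta$ be the triangular wave
\begin{equation}\label{eq:wave}
\chi_\delta(y)=(-1)^j(y-j\delta)\qquad\text{for }|y-j\delta|\le\delta/2,\ j\in\mathbb Z .
\end{equation}
Take $\psi_0(y)=\psi_1(y)=-y$ and $\psi(y)=by+\chi_\delta(y)$. Take $\nu_0=0$ and $\nu_1=\nu:=\beta^2a^3/\delta\le1$. Then \eqref{eq:red} becomes
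\[
\dot y=\kappa\chi_\delta(y)-\kappa\nu t\,u,\qquad\text{and}\qquad\sigma=-\kappa\nu t .
\]
The followers start at equilibria of $\kappa\chi_\delta$ that are alternately stable and unstable. The same displacement therefore has different values in adjacent cells. Define
\[
\tau=\frac{4\beta b}{mP\kappa\nu}=\frac1{mP\kappa}\cdot\frac\delta{\beta a^2}.
\]
Since $\delta/(\beta a^2)=\max\{\delta/\beta,(\beta\delta)^{1/3}\}\le1$ and $mP\kappa\ge2$, we have
\begin{equation}\label{eq:scales}
\tau\le\frac12,\qquad\nu b\tau^2=\frac\delta{(2mP\kappa)^2}\le\frac\delta{16},\qquad\beta b^2\tau=\frac\delta{16mP\kappa}.
\end{equation}
The integrand of \eqref{eq:redincr} now equals
\begin{equation}\label{eq:integrand}
\frac{2\beta}m(u-\tilde u)\Bigl[u+\tilde u-b+2b\,\frac pP\,\frac t\tau\Bigr].
\end{equation}

First take $\tilde u=u\mathbf 1_{\{t\le\tau\}}$. Since $p\ge P/2$, the expression \eqref{eq:integrand} is nonnegative. We may therefore assume that $u$ vanishes for $t>\tau$. This does not affect \eqref{eq:pair} for $t\le\tau$.

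For any reduced control that vanishes after $\tau$, the bound $|\chi_\delta(y)|\le|y-y_0|$ and \eqref{eq:scales} give $|y-y_0|\le e^\kappa\kappa\nu b\tau^2/2<\delta/2$. Each follower thus stays on one linear piece of $\chi_\delta$. When comparing two such controls, we may take $\alpha_0=\kappa\epsilon$.

Now choose
\[
\tilde u=(u^\circ)_+,\qquad u^\circ=b\Bigl(\frac12-\frac t\tau e^{\kappa\epsilon(1-t)}\Bigr).
\]
This control takes values in $[0,b]$ and vanishes for $t\ge\tau$. By \eqref{eq:p}, for $t\le\tau$ the bracket in \eqref{eq:integrand} differs from $(u-\tilde u)+2(\tilde u-u^\circ)$ by at most $2^{-14}\kappa^2b$. Also $(u-\tilde u)(\tilde u-u^\circ)\ge0$, because $u\ge0$. Hence
\[
\Ical(u)-\Ical(\tilde u)\ge\frac{2\beta}m\int_0^\tau\!\!\int_F\bigl[(u-\tilde u)^2-2^{-14}\kappa^2b^2\bigr]d\xi\,dt .
\]
For $t\in[\tau/8,\tau/4]$ we have $u^\circ>0$, and adjacent values of $\tilde u$ differ by $2b(t/\tau)\sinh(\kappa(1-t))\ge\kappa b/8$. At these times, \eqref{eq:pair} and Cauchy--Schwarz give $\int_F(u-\tilde u)^2\ge2^{-10}m\kappa^2b^2$. By \eqref{eq:scales},
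\[
\Ical(u)-\Ical(\tilde u)\ge2\beta b^2\tau\,\kappa^2\,(2^{-13}-2^{-14})\ge c\,\delta .\qedhere
\]
\end{proof}

\subsection{The Sharp Rate}

Lemmas~\ref{lem:upper} and \ref{lem:lower} involve the same scale, and together they give the main theorem. For $1/3<\theta\le1$, set
\[
\rho_\theta(R)=\min\bigl\{R^{-1/\theta},\ (\beta^2R^3)^{-1/(3\theta-1)}\bigr\},
\]
where the second entry is infinite if $\beta=0$.

\begin{theorem}\label{thm:main}
For every $\Lambda\ge2$ there is $L_0$ such that the following hold for $L\ge L_0$ and $\beta\in[0,1]$.
\begin{enumerate}[(i)]
\item \emph{(Worst-case price.)} For $1/3<\theta\le1$ and $R\ge1$,
\[
c\,\rho_\theta(R)\le\sup_{\Dcal(L)}G_\theta(R)\le C\rho_\theta(R),
\]
where $c,C$ depend only on $\Lambda$, $L$ and $\theta$. In particular,
\[
\sup_{\Dcal(L)}G(R)\asymp\frac1{R+\beta R^{3/2}} .
\]
\item \emph{(Critical exponent.)} If $\beta>0$, $0<\theta\le1/3$ and $R\ge C\beta^{-2/3}$, then $G_\theta(R)=0$ for all data in $\Dcal(L)$.
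\item \emph{(Smoother interactions.)} If $\beta>0$, the data lie in $\Dcal(L)$ and $\phi'$ is Lipschitz, then $G(R)=0$ for $R\ge C_\beta(1+\Lip\phi')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L_0=P$. Items (ii) and (iii) follow from Lemma~\ref{lem:upper}(i), since $a(h)\le\beta^{-2/3}h^\theta$ for $\theta\le1/3$ and $h<1$.

For (i), note that $\rho_\theta$ is the inverse of the strictly decreasing function $\delta\mapsto\delta^{-\theta}a(\delta)$. Multiplying $R$ by a fixed constant changes $\rho_\theta(R)$ by a bounded factor, uniformly in $\beta$.

Let $C$ be the constant of Lemma~\ref{lem:upper}(ii), and put $\rho=\rho_\theta(R/C)$. If $\rho>1$, the upper bound follows from the control $w\equiv1$, whose cost is bounded. Otherwise take $n=\lfloor1/\rho\rfloor$. Then $Cn^\theta a(1/n)\le R$, so $G_\theta(R)\le C/n\le2C\rho$.

For the lower bound, put $\rho=\rho_\theta(R/c_0)\le1$. Let $n$ be the least even integer with $n\ge1/\rho$, and let $\delta=1/n$. Then $\delta\ge\rho/3$ and $R\le c_0\delta^{-\theta}a(\delta)$. The data of Lemma~\ref{lem:lower} satisfy $G_\theta(R)\ge c\rho/3$.
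\end{proof}

\begin{remark}
By Lemma~\ref{lem:stab}, $\Jcal(w)$ depends continuously on $\phi$ in the uniform norm and on $x_0$ in $L^1$, uniformly in $w$. The supremum in (i) is therefore unchanged if $\phi$ and $x_0$ are required to be smooth. In particular, the threshold in (iii) cannot be made independent of $\Lip\phi'$.
\end{remark}

\begin{remark}
The examples in (i) depend on $R$ and $\beta$, and their interaction functions are not odd. We do not determine the slowest decay of $G$ for a single fixed datum. For $\beta>0$, its exponent lies between $3/2$ and $3$, by Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BR1} B.~Bonnet and F.~Rossi, \emph{Intrinsic Lipschitz regularity of mean-field optimal controls}, SIAM J. Control Optim. \textbf{59} (2021), 2011--2046.

\bibitem{BR2} B.~Bonnet and F.~Rossi, \emph{Variance optimization and control regularity for mean-field dynamics}, arXiv:2105.01158, 2021.

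\bibitem{CGPT} M.~Caponigro, R.~Ghezzi, B.~Piccoli, and E.~Tr\'elat, \emph{Regularization of chattering phenomena via bounded variation controls}, IEEE Trans. Automat. Control \textbf{63} (2018); arXiv:1303.5796.

\bibitem{Clarke} F.~Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013.

\bibitem{Djete} M.~F. Djete, \emph{A non-exchangeable mean field control problem with controlled interactions}, arXiv:2511.00288, 2025.

\bibitem{Mather} J.~N. Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z. \textbf{207} (1991), 169--207.

\bibitem{Medvedev} G.~S. Medvedev, \emph{The nonlinear heat equation on dense graphs and graph limits}, SIAM J. Math. Anal. \textbf{46} (2014), 2743--2766.

\bibitem{MS} J.~K. Miller and B.~Su, \emph{Optimal graphon control of collective dynamics}, arXiv:2610.31975, 2026.

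\bibitem{Oleinik} O.~A. Oleinik, \emph{Discontinuous solutions of non-linear differential equations}, Uspekhi Mat. Nauk \textbf{12} (1957), no.~3, 3--73.

\bibitem{Rozonoer} L.~I. Rozonoer, \emph{L.~S. Pontryagin's maximum principle in the theory of optimum systems. I}, Automat. Remote Control \textbf{20} (1959).

\end{thebibliography}

\section{Appendix: Examples with Fixed Data}

In the two examples below, the data do not depend on $R$, and no finite variation bound recovers the unconstrained value.

\subsection{A Lipschitz interaction with positive penalty}

The first example places followers at infinitely many scales in the population of Section~\ref{sec:groups}.

\begin{proposition}\label{prop:fixed}
For every $\Lambda\ge2$ and $\beta\in(0,1]$, there are data in $\Dcal(L_0)$ and $c=c(\Lambda,\beta)>0$ such that $G(R)\ge cR^{-3}(\log R)^{-2}$ for all large $R$. In particular, $G(R)>0$ for every $R$.
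\end{proposition}

\begin{proof}
Take $b=1/4$, $\nu_0=\nu_1=1$, $\psi_1(y)=(-y)_+$ and $\psi_0=-\psi_1$. Write $v=u-b/2$ and $D=m\kappa P/(2\beta)$. Then \eqref{eq:red} reads
\[
\dot y=\kappa\psi(y)+2\kappa v\,(-y-t)_+,
\]
and the integrand of \eqref{eq:redincr} is
\begin{equation}\label{eq:fixed}
\frac{2\beta}m(v-\tilde v)\Bigl[v+\tilde v-2D\,\frac pP\,(-\tilde y-t)_+\Bigr].
\end{equation}

Fix a power of two $S\ge2D$, and put $\tau_i=2^{-i}$, $\delta_i=S\tau_i^3$ and $n_i=\tau_i/(2\delta_i)$. Choose $i_0\ge1$ so that $n_i$ is an even integer for $i\ge i_0$. For these $i$, let $\psi=\chi_{\delta_i}$ on $[-2\tau_i,-\tau_i]$, with $\chi$ as in \eqref{eq:wave}, and let $\psi=0$ elsewhere. Each piece vanishes at its endpoints, so $\psi$ is $1$-Lipschitz.

Divide $F$ into consecutive intervals $F_i$, $i\ge i_0$, with lengths $m_i$ proportional to $i^{-2}$. Divide $F_i$ into $n_i$ equal cells. On the $j$th of these, set $y_0=-2\tau_i+j\delta_i$ and $\epsilon=(-1)^j$. The function $y_0$ is nondecreasing, and the data are now fixed.

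Given a large $R$, let $i$ be the least index with
\begin{equation}\label{eq:choice}
R\le\frac{D\kappa\tau_in_i}{16}=\frac{D\kappa}{32S}\,2^i .
\end{equation}
Write $\tau=\tau_i\asymp1/R$. We may assume that $5D\tau\le b/2$. Let $w$ have variation at most $R$, and take $v$ from Lemma~\ref{lem:reduce}. We will modify $v$ twice, only on $F_i$.

Call a control \emph{small} if $|v|\le5D\tau\mathbf 1_{\{t\le3\tau\}}$ on $F_i$. For a small control,
\[
|\dot y|\le2\kappa|y-y_0|+20\kappa D\tau^2\mathbf 1_{\{t\le3\tau\}}\qquad\text{on }F_i .
\]
Hence $|y-y_0|\le D\tau^3\le\delta_i/2$, and $(-y-t)_+\le3\tau\mathbf 1_{\{t\le3\tau\}}$.

First let $\tilde v$ be the truncation of $v$ at the levels $\pm5D\tau\mathbf 1_{\{t\le3\tau\}}$. Where $v\ne\tilde v$, the numbers $v-\tilde v$ and $v+\tilde v$ have the same sign, and $|v+\tilde v|\ge10D\tau\mathbf 1_{\{t\le3\tau\}}$. The last term in the bracket of \eqref{eq:fixed} has modulus at most $9D\tau\mathbf 1_{\{t\le3\tau\}}$. Truncation therefore does not increase the cost. It also preserves \eqref{eq:inherit} within $F_i$, so we may assume that $v$ is small.

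Next take the small control $\tilde v=De^{\kappa\epsilon(1-t)}(-y_0-t)_+$ on $F_i$. Both trajectories stay on one linear piece of $\psi$, so we may take $\alpha_0=\kappa\epsilon+O(\tau)$. By \eqref{eq:p} and the bounds on $\tilde y$, the bracket in \eqref{eq:fixed} equals $v-\tilde v+e$, where $e=0$ for $t>3\tau$ and
\[
|e|\le6D\tau\cdot2^{-15}\kappa^2+O(\tau^2)\le2^{-12}\kappa^2D\tau
\]
for large $R$. For $t\le\tau$ we have $-y_0-t\ge\tau/2$, so adjacent values of $\tilde v$ differ by at least $D\kappa\tau/2-O(\tau^3)\ge D\kappa\tau/4$. Pairing cells as in \eqref{eq:pair} and using \eqref{eq:choice}, we find
\[
\int_{F_i}|v-\tilde v|\,d\xi\ge\frac{m_iD\kappa\tau}8-\frac{Rm_i}{n_i}\ge\frac{m_iD\kappa\tau}{16},\qquad t\le\tau .
\]
The expression \eqref{eq:fixed} is at least $\frac\beta m[(v-\tilde v)^2-e^2]$. Cauchy--Schwarz now gives
\[
\Jcal(w)-A\ge\frac\beta m\,m_iD^2\tau^3\bigl(2^{-8}\kappa^2-3\cdot2^{-24}\kappa^4\bigr)\ge cR^{-3}(\log R)^{-2}.
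\]
Since $G$ is nonincreasing, it is positive for every $R$.
\end{proof}

\subsection{Twisted Kuramoto states}

When $\beta=0$, even analytic data can have positive price at every $R$. We show this for the interaction and the twisted initial states of \cite[Section~5.4]{MS}, with a target that rewards rotation.

\begin{proposition}\label{prop:kuramoto}
Let $\phi=\sin$, $\beta=0$, $\gamma=1$ and $T\le1/(5+5\Lambda)$. Let $k\ge1$ be an integer, let $x_0$ be bounded with $x_0(\xi)\equiv2\pi k(\xi-\frac12)$ modulo $2\pi$, and let $\xtar\ge16(\|x_0\|_\infty+1)$. Then for all $R>0$, with constants depending only on $\Lambda$,
\[
G(R)\asymp\xtar\,T\,\min\{1,k/R\}^4 .
\]
\end{proposition}

\begin{proof}
Put $s(\xi,\zeta)=\sin(2\pi k(\zeta-\xi))-\cos(\pi/\Lambda)$ and $w^\star=\Lambda\mathbf 1_{\{s>0\}}$. Then $w^\star=g(k(\zeta-\xi))$, where $g$ is $\Lambda$ times the indicator of an arc of length $1/\Lambda$ in $\Rbb/\mathbb Z$. This kernel is admissible, and it moves all agents at the same constant speed.

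Apply Lemma~\ref{lem:incr} with $\tilde w=w^\star$ and the representation \eqref{eq:standard}. Rows have unit mass, so $-f=\int_I(w^\star-w)s\,d\zeta=\int_I|w-w^\star|\,|s|\,d\zeta$. Consequently
\[
\Jcal(w)-\Jcal(w^\star)\asymp\xtar\int_0^TE(w(t))\,dt,\qquad E(v):=\iint_{I^2}|v-w^\star|\,|s| .
\]
Thus $w^\star$ is optimal, and it remains to estimate the infimum of $E$ under the constraint $\V^1\le R$. We will use that $\|g(\cdot+r)-g\|=\Lambda\sqrt{2r}$ for $0\le r\le1/\Lambda$.

For the upper bound, let $r=2(\Lambda k/R)^2$. If $r>1/\Lambda$, use $v\equiv1$. Otherwise replace $g$ by its centered moving average $g_r$ over intervals of length $r$. The resulting kernel has variation at most $k\|g_r'\|=k\Lambda\sqrt{2/r}=R$. It differs from $w^\star$ on a set of measure at most $2r$, on which $|s|\le\pi r$. Hence $E\le Cr^2$.

For the lower bound, the zeros of $\sin-\cos(\pi/\Lambda)$ are simple, so $|\{|s|\le\eta\}|\le C\eta$. This gives $\|v-w^\star\|_{L^1(I^2)}\le C\eta+E(v)/\eta$ for every $\eta>0$, and therefore $\|v-w^\star\|_{L^2(I^2)}\le CE(v)^{1/4}$. Choose $h$ with $kh=\min\{1/\Lambda,(k/2R)^2\}$. If $\V^1(v)\le R$, then
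\[
\sqrt{kh}\le(1-h)\Lambda\sqrt{2kh}=\omega(w^\star;h)\le Rh+CE(v)^{1/4}\le\tfrac12\sqrt{kh}+CE(v)^{1/4}.
\]
It follows that $E(v)\ge c(kh)^2\ge c\min\{1,k/R\}^4$.
\end{proof}

\begin{remark}\label{rmk:order}
In Proposition~\ref{prop:kuramoto} we may choose $x_0$ with values in $[-\pi,\pi]$, keep the other data fixed, and take $k\ge R$. The price then stays bounded away from zero. So the assumption that $x_0$ is nondecreasing cannot simply be dropped from Theorem~\ref{thm:main}(i).
\end{remark}

\end{document}
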